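\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}

\begin{document}

\title{Cycles and Chaos in the Merton Problem with Regime-Switching Discount Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
This paper studies subgame perfect consumption at long horizons when the discount rate follows a finite Markov chain. The market has constant coefficients, utility is CRRA with relative risk aversion above one, and strategies are linear in wealth. The outcome depends on an explicit number $\chi$, which measures the spread of the discount rates. If $\chi<1$, the consumption rates converge as the horizon grows for every sufficiently slow chain. If $\chi\le 1/2$, they converge for every chain. If $\chi>1$, the model is universal: any smooth flow pointing into a compact domain is reproduced, up to a change of time unit and an arbitrarily small $C^1$ error, by the consumption rates as functions of the horizon. The chain needs many regimes, but only two discount rates, and it can be arbitrarily slow. Limit cycles, strange attractors and arbitrarily many stationary equilibria therefore occur. For two regimes, with market coefficients that may also switch, stationary equilibria are locally stable for all parameter values if and only if risk aversion is at least $\sqrt2-1$.

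\section{Introduction}

In the problem of Merton \cite{Mer}, a distant horizon hardly matters. The fraction of wealth consumed converges as the horizon grows, and the limit solves the infinite horizon problem. This turnpike property justifies the use of stationary consumption rules, such as those obtained in \cite{Cad} for regime switching markets.

Pirvu and Zhang \cite{PZ} let the discount rate switch as well. Their investor applies the rate of the current regime to the whole future, so her preferences are time inconsistent. They follow \cite{EkeLaz} and \cite{EkePir} in replacing optimal strategies by subgame perfect ones. For CRRA utility and a finite horizon they reduce the problem to a system of ODEs and show that it has a unique solution. Later work has enlarged the finite horizon theory considerably. Switching systems are treated in \cite{MY}, general utilities in \cite{Mbo}, and uniformly elliptic problems with controlled diffusion in \cite{LMW}. These results do not describe the equilibrium as the horizon grows.

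The question matters because time inconsistent problems with an infinite horizon can have many equilibria. There is a continuum of wealth dependent ones in \cite{KS03}, and there are two linear ones in \cite{EkePir}. The usual way to select one is to take the limit of the finite horizon equilibria. We ask whether this limit exists in the model of \cite{PZ}, and what the model predicts if it does not.

We take a Black--Scholes market, relative risk aversion $R>1$ and strategies linear in wealth. Let $\nu_-\le\nu_+$ be Merton's consumption rates for the lowest and the highest discount rate, and put
$$\chi=(R-1)\,\frac{\nu_+-\nu_-}{\nu_-}.$$
Our main contribution is Theorem \ref{main}. Fix any market and any two discount rates with $\chi>1$. By choosing only the Markov chain, one can make the equilibrium consumption rates follow an arbitrarily good approximation of any smooth flow pointing into a compact domain of $(0,\nu_-)^n$. For instance, today's consumption rate can swing forever between almost $0$ and almost $\nu_-$ as the horizon recedes. The pre-commitment and naive rates of the same investor converge exponentially.

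The chain can be arbitrarily slow. Slow switching is the case of interest in models with persistent shocks to patience, such as the time consistent one of \cite{KS98}. For slow chains the threshold $\chi=1$ is exact: Theorem \ref{turn} gives the turnpike for $\chi<1$, under a bound on the switching rates that does not involve the number of regimes. No bound is needed if $\chi\le1/2$. For the two regime system displayed in \cite{PZ}, Theorem \ref{two} finds the exact range of risk aversion in which stationary equilibria are always locally stable.

Boldrin and Montrucchio \cite{BM} obtained arbitrary dynamics in optimal growth by designing the return function and discounting heavily. Here the utility, the market and the two discount rates are given. It is known from \cite{ZGL} that backward induction can cycle in turn-based games with freely chosen payoffs. Our proof shows that the values which the patient self attaches to the impatient regimes behave like competing populations. We then use the idea of Smale \cite{Sma} of placing an arbitrary flow on an attracting simplex. Realizing vector fields on slow manifolds is a known method, see \cite{Vak}. The approximation step is the ridge function argument of \cite{LLPS}.

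Section 2 sets up the model. Section 3 states and proves the main result. Section 4 treats two regimes, and Section 5 evaluates the thresholds in an example. Two lemmas are proved in the appendix.

\section{The Model}

\subsection{The Financial Market}
Let $W$ be a Brownian motion and $J$ an independent Markov chain on a finite set $\mathcal S$ of regimes, with generator $\Lambda=[\lambda_{ij}]$. We write $|\Lambda|\triangleq\max_i|\lambda_{ii}|$ for the largest switching rate. A bank account pays interest $r>0$, and a stock follows
$$dS(t)=S(t)[(r+\mu)\,dt+\sigma\,dW(t)],\qquad \sigma>0.$$
Except in Section 4, the constants $r,\mu,\sigma$ do not depend on the regime.

\subsection{Investment-consumption strategies and wealth processes}
Let $\pi(t)$ be the fraction of wealth held in the stock, and $c(t)>0$ the rate of consumption per unit of wealth. Wealth satisfies
$$dX(t)=X(t)[(r+\mu\pi(t)-c(t))\,dt+\sigma\pi(t)\,dW(t)].$$
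A strategy is \emph{admissible} if it is progressively measurable and $\pi$, $c$ and $1/c$ are bounded. It is \emph{linear} if in addition $\pi$ and $c$ are functions of $(t,J(t))$, continuous in $t$. A linear strategy is \emph{stationary} if it depends on $J(t)$ only.

\subsection{The risk preferences and the discount rate}
The utility is $U(x)=x^{1-R}/(1-R)$, with $R>1$ except in Section 4. In regime $i$ the discount rate is $\rho_i\in[\rho_-,\rho_+]$, where $\rho_->0$. Put
$$\kappa\triangleq R-1,\quad b\triangleq\frac{\kappa}{R},\quad a\triangleq r+\frac{\mu^2}{2R\sigma^2},\quad \delta_i\triangleq\rho_i+\kappa a,\quad \nu_i\triangleq\frac{\delta_i}{R}.$$
Thus $0<b<1$, and $\nu_i$ is Merton's infinite horizon consumption rate for the constant discount rate $\rho_i$. Define $\delta_\pm$ and $\nu_\pm$ from $\rho_\pm$ in the same way, and let $\Delta\triangleq\rho_+-\rho_-$. Then
\begin{equation}\label{chi}
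\chi=\frac{\kappa\Delta}{\delta_-},\qquad \kappa\nu_+-\delta_-=(\chi-1)\nu_- .
\end{equation}
So $\chi\ge1$ means that the most patient self assigns utility $-\infty$ to following forever the Merton rule of the most impatient self.

\subsection{The Risk Criterion}
As in \cite{PZ}, an investor with wealth $x$ in regime $i$ at time $t$ ranks strategies by
$$\Theta(t,x,i,\pi,c)\triangleq\E^{x,i}_t\left[\int_t^Te^{-\rho_i(s-t)}U(c(s)X(s))\,ds+e^{-\rho_i(T-t)}U(X(T))\right].$$
If $T=\infty$ the last term is omitted.

\section{The Main Result}

\subsection{The subgame perfect strategies and the value function}

Fix a linear strategy. By homogeneity, its expected utility from $(t,x,i)$, computed with the discount rate $\rho_k$, equals $g^k_iU(x)$ for some $g^k_i>0$. We regard $g^k_i$, and the controls $\pi_i,c_i$ used in regime $i$, as functions of $\tau=T-t$. A dot denotes $d/d\tau$. If $T=\infty$ we put $\tau=-t$, and consider only linear strategies for which all $g^k_i$ are bounded.

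\begin{definition}
A linear strategy is subgame perfect, or an equilibrium, if the following holds for every $(t,x,i)$ with $t<T$. Replacing the strategy on $[t,t+\varepsilon]$ by any given admissible strategy raises $\Theta(t,x,i,\cdot)$ by at most $o(\varepsilon)$ as $\varepsilon\downarrow0$.
\end{definition}

For two regimes and finite $T$, the system below is that of \cite{PZ}.

\begin{lemma}\label{ver}
A linear strategy is subgame perfect if and only if $\pi_i=\mu/(R\sigma^2)$ and $c_i=(g^i_i)^{-1/R}$, where $g$ is a positive solution of
\begin{equation}\label{ode}
\dot g^k_i=(\kappa c_i-\delta_k)g^k_i+c_i^{-\kappa}+\sum_{j\ne i}\lambda_{ij}(g^k_j-g^k_i),\qquad i,k\in\mathcal S .
\end{equation}
For $T<\infty$ the side condition is $g^k_i(0)=1$. It determines a unique solution, which exists for all $\tau\ge0$. For $T=\infty$ the side condition is that $g$ be bounded and bounded away from zero on $(-\infty,0]$.
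\end{lemma}

\begin{proof}
Let $H(\pi,c,g)\triangleq c^{-\kappa}-\kappa(r+\mu\pi-\frac R2\sigma^2\pi^2-c)g$. For any linear strategy, the Feynman--Kac formula gives
$$\dot g^k_i=H(\pi_i,c_i,g^k_i)-\rho_kg^k_i+\sum_j\lambda_{ij}g^k_j .$$
By It\^o's formula, the gain from using $(\pi',c')$ on $[t,t+\varepsilon]$ is
$$\E^{x,i}_t\int_t^{t+\varepsilon}e^{-\rho_i(s-t)}U(X)\big[H(\pi',c',g^i_{J})-H(\pi_{J},c_{J},g^i_{J})\big]ds.$$
The times at which $J(s)\neq i$ contribute $o(\varepsilon)$, and $U<0$. So the strategy is subgame perfect if $(\pi_i,c_i)$ minimizes $H(\cdot,\cdot,g^i_i)$ at all times. Constant deviations show that this is also necessary. The minimizer is the pair in the statement, and substituting it gives \eqref{ode}.

Conversely, a solution of \eqref{ode} with the side condition is the value of the strategy it defines. For $T=\infty$ this holds because $c_i^{-\kappa}/g^k_i$ is bounded below, so that $\E[e^{-\rho_ks}g^k_{J(s)}X(s)^{-\kappa}]$ decays exponentially.

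It remains to prove global existence. The function $c\mapsto\kappa cg+c^{-\kappa}$ has minimum $Rg^b$ at $c=g^{-1/R}$ and increases to the right of it. Let $m_k=\min_ig^k_i$ and $M=\max_{i,k}g^k_i$. Let $m$ be any positive lower bound for all the $m_k$. Then, almost everywhere,
\begin{equation}\label{bounds}
\dot m_k\ge-\delta_km_k+Rm_k^b,\qquad \dot M\le(\kappa m^{-1/R}-\delta_-)M+m^b .
\end{equation}
On each bounded interval this confines $g$ between two positive constants, which do not depend on the chain.
\end{proof}

From now on $c_i(T)$ denotes the equilibrium consumption rate in regime $i$ when the remaining time is $T<\infty$. Let $\hat g_k$ solve Merton's equation $\dot{\hat g}=-\delta_k\hat g+R\hat g^b$ with $\hat g(0)=1$. The pre-commitment consumption rate is $\hat g_k^{-1/R}$, and it tends to $\nu_k$ exponentially. By \eqref{bounds},
\begin{equation}\label{low}
g^k_i\ge\hat g_k,\qquad\text{hence}\qquad\limsup_{T\to\infty}c_i(T)\le\nu_i .
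\end{equation}

\subsection{The turnpike below the threshold}

\begin{theorem}\label{turn}
Let $R>1$ and $\chi<1$, and put $Q\triangleq\nu_+/((1-\chi)\nu_-)$. Assume that
\begin{equation}\label{slow}
(2\chi-1)\,|\Lambda|<(1-\chi)\,\nu_+\,Q^{-1-1/R},
\end{equation}
which holds for every chain if $\chi\le1/2$. Then the infinite horizon problem has exactly one linear equilibrium. It is stationary, and $c_i(T)$ converges exponentially to its consumption rate in regime $i$.
\end{theorem}

\begin{proof}
Consider the box $\nu_+^{-R}\le g^k_i\le Q\nu_+^{-R}$. By \eqref{bounds} and \eqref{chi} it is forward invariant, so it contains a rest point. The same inequalities show that every positive solution approaches the box. They also show that a solution satisfying the side condition for $T=\infty$ lies in it.

Write \eqref{ode} in the variables $\log g^k_i$. Put
$$e=c_ig^i_i/g^k_i,\qquad L=\sum_{j\ne i}\lambda_{ij}g^k_j/g^k_i .$$
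Row $(k,i)$ of the Jacobian has diagonal entry $-e-L$. Its entries in the columns $(k,j)$, $j\ne i$, are nonnegative and sum to $L$. If $k\ne i$ there is one more entry, $b(e-c_i)$, in column $(i,i)$. On the box,
$$L\le Q|\Lambda|,\qquad c_i\ge\nu_+Q^{-1/R},\qquad b|e-c_i|\le b(Q-1)e=\frac{\chi}{1-\chi}\,e .$$
By \eqref{slow} there is $\Gamma\ge1$ with $\Gamma>\chi/(1-\chi)$ and $(\Gamma-1)Q|\Lambda|<\nu_+Q^{-1/R}$. Use the maximum norm in which the coordinates $(i,i)$ are multiplied by $\Gamma$. In this norm, the diagonal entry of a row plus the absolute values of its other entries is at most
$$-c_i+(\Gamma-1)L\quad\text{if }k=i,\qquad -e\Big(1-\frac{\chi}{(1-\chi)\Gamma}\Big)\quad\text{if }k\ne i.$$
Both are negative, uniformly on a slightly larger box. That box is convex in the logarithmic variables. Hence the distance between two solutions in it decreases exponentially, and all the claims follow from Lemma \ref{ver}.
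\end{proof}

\subsection{Universality above the threshold}

The next theorem is the central result.

\begin{theorem}\label{main}
Fix $r,\mu,\sigma$, $R>1$ and $\rho_-<\rho_+$ with $\chi>1$. Let $n\geq1$, and let $\mathcal K\subset(0,\nu_-)^n$ be a compact domain with smooth boundary. Let $Y$ be a $C^1$ vector field on $\mathcal K$ that points strictly inward on the boundary. Let $c^\circ$ be an interior point of $\mathcal K$, and let $\varepsilon>0$.

Then there is a finite irreducible chain with $|\Lambda|<\varepsilon$ and all $\rho_i\in\{\rho_-,\rho_+\}$, having $n$ distinguished regimes $O_1,\dots,O_n$ with discount rate $\rho_-$, for which the following holds. There are $\eta>0$ and a vector field $\tilde Y$ with $\|\tilde Y-Y\|_{C^1(\mathcal K)}<\varepsilon$ such that:
\begin{itemize}
\item[(i)] For some $T_0,\varsigma>0$ and some solution $\phi:[0,\infty)\to\mathcal K$ of $\phi'=\tilde Y(\phi)$ with $|\phi(0)-c^\circ|<\varepsilon$,
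$$\big|(c_{O_1}(T),\dots,c_{O_n}(T))-\phi(\eta(T-T_0))\big|\le\varepsilon e^{-\varsigma(T-T_0)}\quad\text{for all }T\ge T_0 .$$
\item[(ii)] For every solution $\phi:\R\to\mathcal K$ of $\phi'=\tilde Y(\phi)$, the infinite horizon problem has a linear equilibrium that consumes at the rate $\phi_m(-\eta t)$ in regime $O_m$ at time $t$. If $\phi$ is constant, this equilibrium is stationary.
\end{itemize}
\end{theorem}

By \eqref{low}, the cube $(0,\nu_-)^n$ cannot be enlarged. The proof rests on the following system of four equations.

\begin{lemma}\label{core}
Let $R>1$ and $\chi>1$. The system
\begin{equation}\label{four}
\begin{aligned}
\dot A&=-\delta_+A+RA^b+B,&\qquad \dot B&=-\delta_+B+C^b,\\
\dot C&=-\delta_-C+D,& \dot D&=(\kappa A^{-1/R}-\delta_-)D
\end{aligned}
\end{equation}
has a unique positive rest point $(A^*,B^*,C^*,D^*)$, and $(A^*)^{-1/R}=c^*\triangleq\delta_-/\kappa$. All eigenvalues at this point have negative real part, and every positive solution converges to it.
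\end{lemma}

This lemma is proved in Appendix A.

\begin{proof}[Proof of Theorem \ref{main}]
\emph{Step 1: the chain.} There are impatient regimes $I_0,\dots,I_n$ with discount rate $\rho_+$. There are patient regimes $P_0,\dots,P_L$ and $O_1,\dots,O_n$ with discount rate $\rho_-$. Let $h>0$ be small and put
$$\eta\triangleq h^{\frac12\min(b,1/R)}.$$
The nonzero transition rates are
$$I_i\to P_l:\ h^bw_{il},\qquad P_l\to I_i:\ hu_{li},\qquad I_i\to O_m:\ h^2,\qquad O_m\to I_m:\ h^2\beta_m ,$$
where
$$w_{i0}=1,\quad u_0=(1,\zeta,\dots,\zeta),\qquad w_{il}=\eta\,\omega_{il},\quad u_l=(1,v_l)\quad(l\ge1).$$
The positive numbers $\zeta,\beta_m$ are chosen in Step 2. The integer $L$, the vectors $v_l\in(0,\infty)^n$ and the numbers $\omega_{il}>0$ are chosen in Step 4. Finally $h$ is taken small. The chain is irreducible, and $|\Lambda|\to0$ as $h\to0$.

We work with solutions of \eqref{ode} in which $g^k$ depends on $k$ only through $\rho_k$, as it does for the finite horizon solution. Write $g^+$ and $g^-$ for the two vectors, and rescale:
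$$A_i=g^+_{I_i},\quad B_l=h^bg^+_{P_l},\quad C_l=hg^-_{P_l},\quad D_i=h^2g^-_{I_i},\quad E_m=g^-_{O_m},\quad F_m=g^+_{O_m}.$$
Let $\lambda(\cdot)$ denote the total rate of leaving a regime. Then \eqref{ode} becomes
\begin{equation}\label{sc}
\begin{aligned}
\dot A_i&=-\delta_+A_i+RA_i^b+B_0+\eta\sum_{l\ge1}\omega_{il}B_l+\Big[h^2\sum_mF_m-\lambda(I_i)A_i\Big],\\
\dot B_l&=-\delta_+B_l+C_l^b+\Big[\kappa h^{1/R}C_l^{-1/R}B_l+h^{1+b}u_l\cdot A-\lambda(P_l)B_l\Big],\\
\dot C_l&=-\delta_-C_l+u_l\cdot D+\Big[Rh^{1/R}C_l^b-\lambda(P_l)C_l\Big],\\
\dot D_i&=(\kappa A_i^{-1/R}-\delta_-)D_i+\Big[S_i-\lambda(I_i)D_i\Big],\\
\dot E_m&=-\delta_-E_m+RE_m^b+\beta_mD_m-\Big[h^2\beta_mE_m\Big],\\
\dot F_m&=(\kappa E_m^{-1/R}-\delta_+)F_m+E_m^b+\Big[h^2\beta_m(A_m-F_m)\Big],
\end{aligned}
\end{equation}
with $S_i\triangleq h^2A_i^b+h^{1+b}\sum_lw_{il}C_l+h^4\sum_mE_m$. Each bracket is a finite sum of smooth functions on the open positive orthant, multiplied by powers of $h$ that are at most $\eta^2$. Deleting the brackets and the term in $\eta$ gives the \emph{limit system}.

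\emph{Step 2: a simplex of rest points.} The function $\Psi(c)\triangleq R(\nu_--c)c^{-R}$ is a diffeomorphism of $(0,\nu_-)$ onto $(0,\infty)$. Choose $\zeta$ so small that $\zeta\sum_m\Psi(c_m)/\Psi(c^\circ_m)<1$ for all $c\in\mathcal K$. Put
$$\beta_m=(1+n\zeta)\Psi(c_m^\circ)/D^* .$$
For $c$ in a neighbourhood of $\mathcal K$, the limit system has the positive rest point $z(c)$ given by
$$A_i=A^*,\qquad D_m=\frac{\Psi(c_m)}{\beta_m}\ \ (m\ge1),\qquad D_0=D^*-\zeta\sum_{m\ge1}D_m,$$
$$C_l=\frac{u_l\cdot D}{\delta_-},\qquad B_l=\frac{C_l^b}{\delta_+},\qquad E_m=c_m^{-R},\qquad F_m=\frac{E_m^b}{\delta_+-\kappa c_m}.$$
These points form an $n$-dimensional manifold $\mathcal M_0$, and $c_m$ is the consumption rate in $O_m$. At $z(c^\circ)$ all the $D_i$ are equal. The ratios $y_m=D_m/D_0$, $1\le m\le n$, are a second system of coordinates on $\mathcal M_0$. The change of coordinates $c\mapsto y$ does not involve $L$, $v_l$ or $\omega_{il}$.

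The linearization of the limit system at $z(c)$ is block triangular when the variables are grouped as follows:
\begin{itemize}
\item the differences $A_m-A_0$, with eigenvalue $\kappa c^*-\delta_+=-\Delta$;
\item $(A_0,B_0,C_0,u_0\cdot D)$, with the eigenvalues of Lemma \ref{core};
\item the $n$ ratios $y_m$, with eigenvalue $0$;
\item $C_l$ and $B_l$ for $l\ge1$, with eigenvalues $-\delta_-$ and $-\delta_+$;
\item $E_m$ and $F_m$, with eigenvalues $\kappa c_m-\delta_-$ and $\kappa c_m-\delta_+$.
\end{itemize}
Since $\kappa c_m<\kappa\nu_-<\delta_-$, all but $n$ of the eigenvalues have negative real part.

\emph{Step 3: the slow flow.} We use Fenichel's theorem \cite[Theorem 9.1]{Fen} in the following form. Let a smooth vector field $X_0$ vanish on an $n$-dimensional manifold $\mathcal M_0$. Suppose that at each point of $\mathcal M_0$ all but $n$ eigenvalues have negative real part. Let $X_1(\cdot,p)$ be a smooth field with a finite dimensional parameter $p$. Then, near a given compact part of $\mathcal M_0$ and for small $(\eta,p)$, the field $X_0+\eta X_1(\cdot,p)$ is tangent to a manifold $\mathcal M$. These manifolds form a $C^3$ family, and $\mathcal M=\mathcal M_0$ when $\eta=0$. Moreover, a solution that starts in a fixed neighbourhood of the compact part, at distance $d$ from $\mathcal M$, stays within $Kde^{-\varsigma\tau}$ of a solution on $\mathcal M$, for as long as the latter remains over the compact part. The neighbourhood and $K,\varsigma>0$ do not depend on $(\eta,p)$.

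This applies to \eqref{sc}, with $p$ the list of the powers of $h$ in the brackets, each divided by $\eta$. Write $\mathcal M$ as a graph over $c=(E_m^{-1/R})_m\in\mathcal K$. This graph is $O(\eta)$-close to $z(c)$ in $C^2$, so the vector field on it is $O(\eta)$ in $C^1$. In particular $A_i=A^*+O(\eta)$ in $C^2$, and therefore $\dot A_i=O(\eta^2)$ in $C^1$. Subtracting the equations for $A_m$ and $A_0$ gives
$$\Delta\,(A_m-A_0)=\eta\sum_{l\ge1}(\omega_{ml}-\omega_{0l})B_l+O(\eta^2).$$
The equations for $D_m$ and $D_0$ give
$$\dot y_m/y_m=-\frac{bc^*}{A^*}(A_m-A_0)+O(\eta^2).$$
On $\mathcal M_0$ we have $B_l=D_0^b(1+v_l\cdot y)^b/(\delta_+\delta_-^b)$ and $D_0=D^*/(1+\zeta\sum_my_m)$. Hence the flow on $\mathcal M$ is
\begin{equation}\label{red}
\dot y_m=-\eta\,N(y)\,y_m\sum_{l\ge1}(\omega_{ml}-\omega_{0l})(1+v_l\cdot y)^b+O(\eta^2),
\end{equation}
with the error measured in $C^1$. Here $N=bc^*D_0^b/(\Delta A^*\delta_+\delta_-^b)$ is smooth and positive, and does not depend on $L$, $v_l$ or $\omega_{il}$.

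\emph{Step 4: the choice of the weights.} Consider the closed linear span in $C^1(y(\mathcal K))$ of the functions $(1+v\cdot y)^b$, $v\in(0,\infty)^n$. It contains all their derivatives with respect to $v$, and the limits of these as $v\to0$. The limits are
$$b(b-1)\cdots(b-|\alpha|+1)\,y^\alpha$$
for all multi-indices $\alpha$. No coefficient vanishes, because $0<b<1$. So the closed span contains the polynomials and is the whole space.

We can therefore choose $L$, the $v_l$ and the differences $\omega_{ml}-\omega_{0l}$ so that the coefficient of $\eta$ in \eqref{red}, written in the coordinates $c$, is as close to $Y$ in $C^1$ as we wish. Taking the $\omega_{0l}$ large makes all the $\omega_{il}$ positive. For small $h$ the flow on $\mathcal M$ is then $\dot c=\eta\tilde Y(c)$, where $\|\tilde Y-Y\|_{C^1}<\varepsilon$ and $\tilde Y$ points inward on $\partial\mathcal K$.

An orbit of $\tilde Y$ that stays in $\mathcal K$ for all times lifts to a solution of \eqref{ode} that is bounded and bounded away from zero. A zero of $\tilde Y$ lifts to a rest point. With Lemma \ref{ver}, this proves (ii).

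\emph{Step 5: the finite horizon solution.} The condition $g(0)=1$ reads
\begin{equation}\label{init}
A_i=E_m=F_m=1,\qquad B_l=h^b,\qquad C_l=h,\qquad D_i=h^2 .
\end{equation}
This point is far from $\mathcal M$. Appendix B proves the following.

\begin{lemma}\label{entry}
Let $\mathcal U$ be a neighbourhood of $z(c^\circ)$. For all sufficiently small $h$, the solution of \eqref{sc}, \eqref{init} lies in $\mathcal U$ at some time $T_0$.
\end{lemma}

Take $\mathcal U$ small and then $h$ small. By Fenichel's theorem, from time $T_0$ on the solution follows a solution on $\mathcal M$ that starts near $z(c^\circ)$, with an error that is small and decays exponentially. The solution on $\mathcal M$ stays over $\mathcal K$ forever, since $\tilde Y$ points inward. This proves (i).
\end{proof}

\begin{corollary}\label{cor}
Let $R>1$ and $\chi>1$. Each of the following occurs for some irreducible chain with discount rates in $\{\rho_-,\rho_+\}$ and arbitrarily small switching rates.
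\begin{itemize}
\item[(a)] Given $\varepsilon>0$, there is a regime $i$ with $\rho_i=\rho_-$ in which $c_i(T)$ is asymptotically periodic, with $\liminf c_i(T)<\varepsilon$ and $\limsup c_i(T)>\nu_--\varepsilon$.
\item[(b)] Given $k$, there are at least $k$ stationary linear equilibria.
\item[(c)] As $T\to\infty$, the vector of consumption rates in certain regimes approaches a hyperbolic attractor which has positive entropy and no rest point.
\end{itemize}
\end{corollary}

\begin{proof}
For (a), take $n=2$. Let $Y$ have a hyperbolic attracting cycle through $c^\circ$, close to the circle inscribed in $(0,\nu_-)^2$. For (b), take $n=1$ and let $Y$ have at least $k$ simple zeros. For (c), embed in $(0,\nu_-)^7$ the geodesic flow on the unit tangent bundle of a compact hyperbolic surface. Extend it to a tubular neighbourhood with strong normal contraction, and take $c^\circ$ on the embedded manifold. All three structures persist under $C^1$ small perturbations, so Theorem \ref{main} applies.
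\end{proof}

\begin{remark}
The mechanism can be read from \eqref{four}. If the impatient self consumes at a rate above $c^*$, the loss $D$ that the patient self attaches to an impatient regime compounds as the horizon grows. She guards against it by saving almost everything. This makes the patient regimes costly to the impatient self, who reduces consumption to $c^*$. With several impatient regimes, this feedback fixes only the weighted sum $u_0\cdot D$. Small asymmetries of the chain then steer the ratios of the $D_i$.
\end{remark}

\begin{remark}
The number of regimes in Theorem \ref{main} depends on $Y$ and $\varepsilon$, the dynamics is slow, and consumption in the regimes $P_l$ is close to zero. We do not claim that such chains are typical. Theorems \ref{turn} and \ref{main} leave open the case $\chi=1$, and the case $1/2<\chi<1$ when \eqref{slow} fails.
\end{remark}

\section{Two Regimes}

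We now take the setting displayed in \cite{PZ}, with coefficients that do not depend on time. Let $\mathcal S=\{0,1\}$, $\rho_0>\rho_1$ and $\lambda_i\triangleq-\lambda_{ii}>0$. Any $R>0$ with $R\neq1$ is allowed, and the market coefficients may depend on the regime. The equilibrium equations are \eqref{ode} with $\delta_k$ replaced by $\rho_k+\kappa a_i$, where $a_i$ is the value of $a$ in regime $i$. The derivation is that of Lemma \ref{ver}, except that $H$ is maximized when $R<1$.

We need one case of the Routh--Hurwitz criterion. Let $\Sigma,p_0,p_1>0$ and $Z=s(s+\Sigma)$. All roots $s$ of $Z^2+p_1Z+p_0$ have negative real part if and only if
\begin{equation}\label{RH}
4p_0<p_1(2\Sigma^2+p_1).
\end{equation}
At equality, $\pm i\sqrt{p_1/2}$ are simple roots and the other two roots have real part $-\Sigma$.

\begin{theorem}\label{two}
If $R\ge\sqrt2-1$, then for all parameter values every positive rest point of the two regime system is locally exponentially stable. If $R<\sqrt2-1$, there are parameter values with an unstable positive rest point. In that case there are also parameter values for which the infinite horizon problem has a nonconstant periodic linear equilibrium.
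\end{theorem}

\begin{proof}
Choose the time unit so that $\rho_0-\rho_1=1$. At a positive rest point put, for $j\ne i$,
$$x_i=\rho_1+\kappa a_i+\lambda_i-\kappa c_i,\qquad \ell_i=\lambda_ig^i_j/g^i_i,\qquad q_i=g^i_i/g^j_i,\qquad q=q_0q_1 .$$
Then $\lambda_0\lambda_1=q\ell_0\ell_1$, and the four equations read
\begin{equation}\label{rest}
\begin{aligned}
x_0+1&=c_0+\ell_0,&\qquad x_0&=c_0q_0+q\ell_0,\\
x_1&=c_1+\ell_1,& x_1+1&=c_1q_1+q\ell_1 .
\end{aligned}
\end{equation}
Let $x=x_0+x_1$, $P(s)=(s+x_0)(s+x_1)-\lambda_0\lambda_1$ and $p=P(0)$. By \eqref{rest}, $x_0$, $x_1$ and $p$ are positive. So the matrix with rows $(x_0,-\lambda_0)$ and $(-\lambda_1,x_1)$ has a positive inverse. It maps $g^1-g^0$ to $g^0$, whence $q_0<1<q_1$.

The only entries of the Jacobian that link $g^0$ and $g^1$ are $\partial\dot g^j_i/\partial g^i_i=bc_i(1-1/q_i)$. The characteristic polynomial is therefore
$$P(s)P(s+1)+G,\qquad G\triangleq b^2\ell_0\ell_1\,c_0(1-q_0)\,c_1(q_1-1)>0 .$$
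With $Z=s(s+x+1)$ we have $P(s)P(s+1)=Z^2+(2p+x)Z+p(p+x+1)$. Thus \eqref{RH} becomes
$$G<G^*\triangleq p\,x(x+2)+\tfrac12x(x+1)^2+\tfrac14x^2 .$$
Put $w=(1-q)\ell_0$. By \eqref{rest},
\begin{equation}\label{diff}
c_0(1-q_0)=1-w,\qquad c_1(q_1-1)=1+(1-q)\ell_1 .
\end{equation}
Since $q\ell_0<x_0$ and $\ell_1<x_1$,
\begin{align*}
G/b^2&=\ell_1\big[(1-w)(q\ell_0+w)+w(1-w)\ell_1\big]\\
&\le\tfrac14\ell_1\big[(1+q\ell_0)^2+\ell_1\big]<\tfrac14x(x+1)^2<\tfrac12G^* .
\end{align*}
This proves stability when $b^2\le2$, that is, when $R\ge\sqrt2-1$.

Now let $b^2>2$. Take $q_0=h^2$ and $q_1=1/h$ with $h$ small, and take $\ell_0\in(0,1)$ and $\ell_1>0$. Define $c_0,c_1>0$ by \eqref{diff}. These numbers determine $g$, $\lambda_0$ and $\lambda_1$. Choose $a_0,a_1$ so that the two equations on the left of \eqref{rest} hold. The other two follow from \eqref{diff}. Adding $K$ to both $a_i$ and $|\kappa|K$ to both $\rho_k$ leaves the system unchanged, so all parameters can be taken positive.

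Let $h\to0$ and then $\ell_1\to0$. We obtain
$$G/G^*\longrightarrow2b^2\ell_0(1-\ell_0),$$
locally uniformly in $\ell_0$ and together with the derivative. The limit crosses $1$ transversally, because $b^2>2$. So for suitable small $h$ and $\ell_1$, a simple pair of eigenvalues crosses the imaginary axis transversally as $\ell_0$ varies. This gives the unstable rest point. Hopf's bifurcation theorem gives nonconstant positive periodic solutions, and these define infinite horizon equilibria.
\end{proof}

Theorem \ref{two} is local. We do not prove that the finite horizon solution converges for all two regime models with $R\ge\sqrt2-1$.

\section{A Numerical Example}

The first experiment in \cite{PZ} uses $r=0.05$, $\mu=0.1$, $\sigma=0.2$ and the discount rates $0.06$ and $0.3$. For these values
$$\chi=\frac{0.24\,(R-1)}{0.06+(R-1)(0.05+0.125/R)} .$$
If $1<R\le1.18$, then $\chi<1/2$ and the turnpike holds for every chain. If $R\ge1.55$, then $\chi>1$ and Theorem \ref{main} applies.

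For $R=2$ we get $\chi\approx1.39$, $\nu_-\approx8.6\%$ and $\nu_+\approx20.6\%$. At long horizons a naive investor in a patient regime consumes about $8.6\%$ of her wealth per year, whatever the chain. By Corollary \ref{cor}, there is a chain for which the subgame perfect rate in such a regime is below $0.1\%$ for some arbitrarily long horizons and above $8.5\%$ for others.

\section{Appendix}

\subsection*{A. Proof of Lemma \ref{core}}
Use the coordinates $c=A^{-1/R}$, $\ell=B/A$, $e=C^b/B$, $v=D/C$ on the positive orthant. Put
$$p=Rc+\ell-\delta_+,\qquad q=e-\delta_+,\qquad u=v-\delta_- .$$
Then \eqref{four} reads
$$\dot c=-cp/R,\qquad\dot\ell=\ell(q-p),\qquad\dot e=e(bu-q),\qquad\dot v=v\big(\kappa(c-c^*)-u\big).$$
The only positive rest point is $(c^*,\ell^*,\delta_+,\delta_-)$. Here $\ell^*=R(\nu_+-c^*)$, which is positive by \eqref{chi}.

Note that $c^*+\ell^*=\Delta$. The characteristic polynomial at the rest point is
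$$s(s+\delta_+)(s+\delta_-)(s+\Delta)+p_0=Z^2+\delta_-\Delta Z+p_0,$$
with $Z=s(s+\delta_+)$ and $p_0=b^2c^*\ell^*\delta_+\delta_-$. Since $4p_0\le\Delta^2\delta_+\delta_-<\delta_-\Delta\delta_+^2$, condition \eqref{RH} holds.

Positive solutions exist for all $\tau\ge0$, because $A$ stays away from zero and the system then has linear growth. Fix $\nu'$ with $\nu_+<\nu'<\delta_+-b\delta_-$. This is possible since $\nu_+=(1-b)\delta_+$. We have
$$\dot c\le c(\nu_+-c),\qquad\dot e\ge e(\delta_+-b\delta_--e).$$
So every solution enters the region $\{c\le\nu'\le e\}$ and stays there. In this region $c\,|\log(e/\delta_+)|\le|q|$.

Consider the following function, of Volterra type with one cross term:
\begin{align*}
V={}&R^2(c-c^*\log c)+(\ell-\ell^*\log\ell)+2(e-\delta_+\log e)\\
&+(v-\delta_-\log v)-R(c-c^*)\log(e/\delta_+).
\end{align*}
Its sublevel sets in the region are compact subsets of the open orthant. Using $\ell-\ell^*=p-R(c-c^*)$, all terms containing $c-c^*$ cancel in its derivative, and
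\begin{align*}
\dot V&=-p^2+pq+cp\log(e/\delta_+)+2bqu-2q^2-u^2\\
&\le-(|p|-|q|)^2-(1-b)(q^2+u^2).
\end{align*}
By LaSalle's principle, $p=q=u=0$ on the limit set of the solution. On that set $\dot v=0$, so $c=c^*$. Hence the limit set is the rest point.\hfill$\square$

\subsection*{B. Proof of Lemma \ref{entry}}
For $d\in(0,1]$, let $\tau_1$ be the first time at which $\bar D\triangleq\max_iD_i$ equals $d$. The estimates below hold up to time $\tau_1$, for $h$ small in terms of $d$. The letter $K$ denotes constants that do not depend on $h$ and, until $d$ is fixed, do not depend on $d$.

We have $\hat g_+\le g^+\le g^-$ in every regime. The first inequality is \eqref{low}. The second holds because $g^+$ and $g^-$ evaluate the same strategy with the rates $\rho_+>\rho_-$.

\emph{Upper bounds.} The equations for $C_l$ and $E_m$ in \eqref{sc} give $C_l\le Kd$ and $F_m\le E_m\le K$. The inequality $g^+\le g^-$ gives $h^{1/R}C_l^{-1/R}B_l\le C_l^b$. Therefore
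$$\dot B_l\le-\delta_+B_l+Kd^b+Kh\max_iA_i,\qquad \dot A_i\le-\delta_+A_i+RA_i^b+2\max_lB_l+Kh .$$
The first inequality gives $B_l\le K_1d^b$ as long as $h\max_iA_i\le d^b$. The second gives $A_i\le K_2$ as long as $\max_lB_l\le K_1$. For $h<d^b/K_2$ both bounds persist, and so
$$\dot A_i\le-\delta_+A_i+RA_i^b+Kd^b,\qquad A_i\ge\hat g_+ .$$

\emph{The time $\tau_1$ is logarithmic.} By the last display, $A_i$ is close to $\nu_+^{-R}$ when $d$ is small and $\tau$ is large. Since $\chi>1$, we have $\delta_-<\kappa\nu_+<\delta_+$. So we can fix $d$, $\tau_0\ge2$ and $\theta>0$, independently of $h$, such that
\begin{equation}\label{gap}
\delta_-+2\theta\le\kappa A_i^{-1/R}\le\delta_+-\theta\qquad\text{for }\tau_0\le\tau\le\tau_1 .
\end{equation}
On $[0,\tau_0]$, \eqref{bounds} gives $h^2/K\le D_i\le Kh^2$. In particular $\tau_1>\tau_0$. On $[\tau_0,\tau_1]$, \eqref{gap} gives $\dot D_i\ge\theta D_i$. It follows that
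$$\tau_1\le K\log(1/h),$$
and that $h^2\le K\bar D(\tau)$ and $\bar D(\tau')\le K\bar D(\tau)$ for $\tau'\le\tau\le\tau_1$.

Young's inequality gives $Rh^{1/R}C_l^b\le\frac12\delta_-C_l+Kh$. The equation for $C_l$ then yields $C_l\le K(h+\bar D)$, so $hC_l\le K\bar D$. Consequently $S_i\le K\bar D$.

\emph{The impatient regimes stay nearly symmetric.} By the mean value theorem,
$$\frac{d}{d\tau}(A_i-A_j)=(\kappa\tilde A^{-1/R}-\delta_+)(A_i-A_j)+O(\eta),$$
with $\tilde A$ between $A_i$ and $A_j$. The coefficient is bounded on $[0,\tau_0]$ and is at most $-\theta$ afterwards. Hence $|A_i-A_j|\le K\eta$, and therefore $|S_i-S_j|\le K\eta\bar D$.

If $D_i$ is the largest and $D_j$ the smallest coordinate of $D$, then
$$\frac{d}{d\tau}\log\frac{D_i}{D_j}\le K\eta+\frac{S_i-S_j}{D_i}\le K\eta .$$
So $\log(\max_iD_i/\min_iD_i)\le K\eta\log(1/h)$ on $[0,\tau_1]$. This tends to $0$ with $h$.

\emph{Passage to the limit system.} Since $\dot{\bar D}\le K\bar D$, we have $D_i\ge1/K$ on $[\tau_1-2,\tau_1]$. It follows that $C_l\ge1/K$ on $[\tau_1-1,\tau_1]$, and then that $B_l(\tau_1)\ge1/K$. Thus, as $h\to0$, the state at time $\tau_1$ stays in a compact subset of the open orthant. Each of its limit points has $A_0=\dots=A_n$ and $D_0=\dots=D_n$.

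Start the limit system at such a point. These equalities persist, and $(A_0,B_0,C_0,u_0\cdot D)$ solves \eqref{four}. By Lemma \ref{core}, $A_i\to A^*$ and $D_i\to D^*/(1+n\zeta)$. The variables $C_l$, $B_l$, $E_m$ and $F_m$ then converge in turn. Indeed, each solves a scalar equation with convergent coefficients, whose limit has a globally attracting positive rest point. So the solution converges to $z(c^\circ)$, and it reaches the interior of $\mathcal U$ in finite time.

Suppose that the lemma failed along a sequence $h\to0$. Pass to a subsequence along which the state at time $\tau_1$ converges. Continuous dependence on the initial point and on the parameters, over that finite time, gives a contradiction.\hfill$\square$

\end{document}
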